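# ON THE SEQUENCES OF OPTIMAL SOLUTIONS OF THE *P*-COVERAGE PROBLEM ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** *When the number of facilities in the p-coverage problem on the real line is raised from 0 to n, the optimal solution runs through a sequence of sets of sites. We determine which sequences arise, assuming that optimal solutions are unique and allowing any number of clients, each served from an interval of the n sites. A sequence arises if and only if no gap between neighbouring facilities strictly contains a gap of an earlier solution. There are $2^{\Theta(n^{3/2})}$ such sequences, of which $2^{\Theta(n\log n)}$ arise with at most n clients. To produce a given sequence, $(2\sqrt2/3+o(1))n^{3/2}$ clients are always sufficient and sometimes necessary. For positive setup costs we also characterize the sequences that a prescribed set of clients can produce, provided that the radii are equal or the penalties infinite.*

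**OR/MS subject classification:** Facilities/equipment planning, location, discrete: inverse problem for $p$-coverage on the real line; Mathematics, combinatorics: enumeration of sequences of optimal solutions

## 0. Introduction

In Van Hoesel and Wagelmans (1991) the $p$-coverage problem on the real line, studied before by Hassin and Tamir (1991), is solved by computing optimal solutions with $0,1,\ldots,p$ facilities in turn. Two structural facts are established on the way. Each step can be made by replacing a run of consecutive facilities by a run that alternates with it and has one more member. Furthermore, the optimal value is convex in the number of facilities. Similar exchange and convexity properties hold for shortest paths with a given number of links in Monge graphs (Aggarwal, Schieber and Tokuyama, 1994). They underlie the later algorithms of Chen and Wang (2014), Wan (2024), Brank and Hočevar (2026) and Chi and Lian (2026).

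In this paper we ask the converse question: which sequences of sets are the successive optimal solutions of some instance? To our knowledge only necessary conditions have been given, for coverage as well as for Monge graphs. Questions of the same type have been studied for interlacing zeros of orthogonal polynomials (Wendroff, 1961; Castillo and Gordillo-Núñez, 2026) and for systems of shortest paths (Bodwin, 2019; Chen, Pylyavskyy and Tan, 2026).

The problem is described in Section 1. We require optimal solutions to be unique, and we allow any number of clients. In Section 2 we characterize the sequences by a condition on pairs of solutions, and show that every strictly convex, strictly decreasing value function that ends at 0 can accompany every such sequence. Section 3 deals with numbers. The alternation rule permits $2^{\Theta(n^2)}$ sequences on $n$ sites, but only $2^{\Theta(n^{3/2})}$ occur. We also determine asymptotically how many clients are needed to produce them. In Section 4 the clients are prescribed, and we answer the question for the two special cases considered by Van Hoesel and Wagelmans. Some concluding remarks follow in Section 5.

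## 1. Problem description

The potential facility sites are numbered $1,\ldots,n$ from left to right. Every client has a *range* $I=[f,l]$, the non-empty interval of sites that can serve it, and a penalty $b_I>0$. Site $j$ has setup cost $c_j$. The cost of opening the facilities in a set $S$ is

$$C(S)=\sum_{j\in S}c_j+\sum_{I:\,I\cap S=\emptyset}b_I .$$

Clients with the same range may be merged. Until Section 4 we compare only sets of equal size. Adding a constant to all setup costs then has no effect, so their signs are immaterial.

In the model of Van Hoesel and Wagelmans every point is both a site and a client, and ranges are given by radii. Any instance above can be put in that form by adding points. Place site $j$ at coordinate $j$, give it a client with radius 0 and penalty 1, and raise $c_j$ by 1. Place a client with range $[f,l]$ at a new point at distance less than $1/2$ from $(f+l)/2$, with radius $(l-f+1)/2$. Finally, give the new points prohibitive setup costs.

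A *plan* is a collection of sets of sites with pairwise different sizes. Its member of size $q$ is denoted by $S_q$, and smaller members are called *earlier*. A plan is *complete* if it has a member of every size $0,\ldots,n$. An instance *realizes* a plan if every member $S_q$ is the only set of size $q$ with minimum cost. Ties can always be removed by an arbitrarily small perturbation of the setup costs.

A *gap* of $S$ is a pair $(u,v)$ of consecutive elements of $S\cup\{0,n+1\}$. Its *length* is $v-u$, and its *interior* consists of the sites strictly between $u$ and $v$. The gap $(u',v')$ *strictly contains* $(u,v)$ if $u'\le u$, $v\le v'$ and the two gaps differ. The gaps $(u,v)$ and $(u',v')$ *cross* if $u<u'<v<v'$. In that case a *witness* for them is a client whose range satisfies

$$u<f\le u' \quad\text{and}\quad v\le l<v'.$$

We call a plan ***admissible*** if no gap of a member strictly contains a gap of an earlier member. For example, consecutive members of

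$$\{4\},\quad\{3,5\},\quad\{2,4,7\},\quad\{1,3,6,8\}$$

alternate, but this plan is not admissible, because $(3,6)$ strictly contains $(3,5)$.

## 2. Characterizing the realizable plans

We start with necessary conditions. The argument is a version of the usual exchange of paths (cf. Aggarwal, Schieber and Tokuyama, 1994).

Let $S$ and $T$ be sets of sites. A *link* is a pair of consecutive elements of $S\cup T$, one in $S\setminus T$ and one in $T\setminus S$. Note that

$$\text{an interval that meets both } S \text{ and } T \text{ contains an element of } S\cap T \text{ or a link.}\tag{1}$$

A subset $X$ of the symmetric difference $S\triangle T$ *splits* a link if it contains exactly one of its two elements.

**Lemma 1** Let $X\subseteq S\triangle T$ and suppose that $C(S\triangle X)+C(T\triangle X)>C(S)+C(T)$. Then some range avoids $S\cap T$, contains a link, and contains only links that are split by $X$.

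**Proof** The two new sets have the same union and intersection as $S$ and $T$. Hence the total setup cost is unchanged, and a client covered by one of the old sets is covered by at least one of the new sets. There must therefore be a client that is covered by both old sets and by only one new set. Its range avoids $S\cap T$, so it contains a link by (1). It contains no unsplit link, because such a link has an element in each new set. □

**Lemma 2** If an instance realizes a plan, then the plan is admissible and any two crossing gaps of its members have a witness.

**Proof** Let $S$ and $T$ be members with $|S|<|T|$. Define the *surplus* of $X\subseteq S\triangle T$ as $|X\cap T|-|X\cap S|$. If $X$ is non-empty and has surplus 0, then $S\triangle X$ and $T\triangle X$ are different from $S$ and $T$ but have the same sizes. By uniqueness, Lemma 1 applies to every such $X$. In particular, $X$ splits a link.

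The links divide $S\triangle T$ into maximal alternating *chains*. These have surplus $-1$, 0 or 1, and the total surplus is positive. A union of chains splits no link. Hence no chain has surplus 0. No chain has surplus $-1$ either, since it could be combined with a chain of surplus 1. So every chain begins and ends with an element of $T$.

Suppose that a gap $(u',v')$ of $T$ strictly contains a gap $(u,v)$ of $S$. By symmetry we may assume $u'<u$. Then $u\in S\setminus T$. The next element of $S\cup T\cup\{n+1\}$ is $v$, which is not in $T\setminus S$. Thus a chain ends at $u$, a contradiction.

Now let $(u,v)$ and $(u',v')$ be crossing gaps, one of $S$ and one of $T$, in either order. Then $\{u',v\}$ is a link. Cutting its chain at this link gives two non-empty pieces, one of which has surplus 0. Apply Lemma 1 to that piece. We obtain a range that avoids $S\cap T$ and whose only link is $\{u',v\}$. If it contained $u$, then (1) applied to $[u,u']$ would give an element of $S\cap T$ or a second link. For the same reason it does not contain $v'$. Hence it is a witness. □

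For the converse we associate clients with every member of the plan. Let $S_t=\{s_1<\ldots<s_t\}$, and put $s_0=0$ and $s_{t+1}=n+1$. The *blocks* of $S_t$ are the $t$ disjoint intervals $[s_{i-1}+1,s_i]$, $i=1,\ldots,t$. Let $g_t(S)$ be the number of these blocks that $S$ misses. With $x^+=\max\{x,0\}$, every set $S$ satisfies

$$g_t(S)\ge (t-|S|)^+ .\tag{2}$$

The next lemma shows that clients introduced for one member do no harm to any other member.

**Lemma 3** If $S_t$ and $S_q$ belong to an admissible plan, then $g_t(S_q)=(t-q)^+$.

**Proof** The case $q=t$ is clear. Let $q>t$. If $S_q$ missed the block $[s_{i-1}+1,s_i]$, one of its gaps would strictly contain $(s_{i-1},s_i)$. So $g_t(S_q)=0$.

Let $q<t$. If $S_q$ had two elements in that block, one of its gaps would be strictly contained in $(s_{i-1},s_i)$. If it had an element to the right of $s_t$, its last gap would be strictly contained in $(s_t,n+1)$. Hence $S_q$ meets exactly $q$ blocks. □

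**Theorem 1** A plan is realized by some instance if and only if it is admissible. An admissible plan with $\gamma$ different gaps is contained in a complete plan that is realized with at most $\gamma$ clients.

**Proof** Necessity is part of Lemma 2. Given an admissible plan, choose a number $w_t>0$ for every member $S_t$, and introduce a client with penalty $w_t$ for each of its blocks. After merging there are at most $\gamma$ clients. Take $c_j=\varepsilon(n+1-j)$, where $0<\varepsilon n^2<\min_t w_t$. Then

$$C(S)=\sum_t w_tg_t(S)+\varepsilon\sum_{j\in S}(n+1-j).$$

Let $S_q$ be a member and let $S\ne S_q$ have size $q$. By (2) and Lemma 3, $g_t(S)\ge g_t(S_q)$ for all $t$. If $g_q(S)>0$, then $S$ pays at least $w_q$ more in penalties, which exceeds any saving in setup costs. If $g_q(S)=0$, then $S$ has exactly one element in every block of $S_q$. Since $S_q$ consists of the right ends of these blocks, $S$ has larger setup costs. In both cases $C(S)>C(S_q)$.

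A sufficiently small perturbation of the setup costs preserves these inequalities and removes all ties. The perturbed instance realizes a complete plan. □

It follows that a plan is realizable as soon as every two of its members are. We next show that the plan can be prescribed together with the optimal values.

**Theorem 2** Let $S_0,\ldots,S_n$ be a complete admissible plan and let $B(0)>B(1)>\ldots>B(n)=0$ be a strictly convex sequence. Then an instance with zero setup costs realizes the plan and has $C(S_q)=B(q)$ for all $q$.

**Proof** Replace the setup costs in the previous construction by clients with range $\{j\}$ and penalty $\varepsilon j$. On sets of a given size this changes $C$ by a constant. Define

$$\tilde B(q)=B(q)-\varepsilon\sum_{j\notin S_q}j\quad(0\le q\le n),\qquad \tilde B(n+1)=0,$$

and take $w_t=\tilde B(t-1)-2\tilde B(t)+\tilde B(t+1)$ for $t=1,\ldots,n$. (The member $S_0$ has no blocks.) As $\varepsilon$ tends to 0 these numbers tend to positive limits, so the plan is realized for small $\varepsilon>0$.

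The functions $\sum_t w_t(t-q)^+$ and $\tilde B(q)$ have the same second differences, and both vanish at $q=n$ and $q=n+1$. Hence they are equal, and Lemma 3 gives $C(S_q)=B(q)$. □

Because $B$ is strictly decreasing, $S_p$ is in this instance also the unique optimal solution with *at most* $p$ facilities.

## 3. Counting plans and clients

There are at most $2^{n(n+1)}$ complete plans, and the alternation rule for consecutive members alone permits $2^{\Omega(n^2)}$ of them. To see this, let $k=\lfloor n/4\rfloor$ and take

$$S_q=\{2(k-q)+4i-3+e(i,q)\mid i=1,\ldots,q\},\qquad q\le k,$$

with arbitrary $e(i,q)\in\{0,1\}$. Then add the remaining sites one at a time. The number of realizable plans is much smaller, for the following reason. Call the number of members that have a given gap the *multiplicity* of that gap.

**Lemma 4** A complete admissible plan is determined by the multiplicities of the gaps with non-empty interior.

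**Proof** The multiplicity of $(u,u+1)$ equals $n+1$ minus the total multiplicity of the gaps that strictly contain it. So all multiplicities are known.

Suppose that $S_0,\ldots,S_{q-1}$ have been recovered and their gaps have been deducted. Let $u\in S_q\cup\{0\}$. By admissibility, the gap of $S_q$ that starts at $u$ is the longest remaining gap that starts at $u$. We therefore recover $S_q$ by starting at 0 and always following the longest remaining gap. □

For the lower bound we let a group of facilities travel to the right, leaving one stationary facility behind at every step. The gaps of the group grow from its rear to its front. This leaves room to disturb every travelling facility at every step.

**Lemma 5** Let $d$, $k$ and $\tau$ be positive integers with $d(k(k+1)+2\tau+1)\le n$. Then at least $(d+1)^{k\tau}$ complete plans can be realized with at most $(k+2)\tau$ clients.

**Proof** Choose arbitrary $e(i,t)\in\{0,\ldots,d\}$ for $1\le i\le k$ and $1\le t\le\tau$. Put

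$$x_0(t)=2dt,\qquad x_i(t)=d\,(i(i+1)+2t)+e(i,t),$$

$$U(t)=\{2d,4d,\ldots,2dt\}\cup\{x_1(t),\ldots,x_k(t)\}.$$

Every $x_i(t)$ is at most $n$ and is strictly increasing in both $i$ and $t$. In particular $|U(t)|=t+k$. The gaps of $U(t)$ are

- the stationary gaps, which have length $2d$;
- the gaps $G_i(t)=(x_i(t),x_{i+1}(t))$, $0\le i<k$, which have length at least $\max\{2d,(2i+1)d\}$ and at most $(2i+3)d$;
- the last gap $(x_k(t),n+1)$.

Suppose that $t<t'$ and that a gap $G'$ of $U(t')$ strictly contains a gap $G$ of $U(t)$. Since $x_k(t')>x_k(t)$, the gap $G'$ is not the last one. Hence neither is $G$. So $G$ has length at least $2d$, and $G'=G_i(t')$ for some $i$. The left end of $G$ is at least $x_i(t')>x_i(t)$, so $G=G_j(t)$ with $j>i$. But then $G$ is at least as long as $G'$, a contradiction.

Thus $U(1),\ldots,U(\tau)$ is an admissible plan with at most $(k+2)\tau$ different gaps, and Theorem 1 applies. Different choices of the numbers $e(i,t)$ give different complete plans. □

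Let $F(n)$ be the number of complete realizable plans, and let $F(n,m)$ be the number of those that can be realized with at most $m$ clients.

**Theorem 3** For all sufficiently large $n$,

$$0.19\,n^{3/2}\le\log_2F(n)\le 2.62\,n^{3/2}.$$

Moreover, for fixed $\delta>0$ and $n\le m\le n^{3/2-\delta}$, we have $\log F(n,m)=\Theta(m\log n)$.

**Proof** For the lower bounds, apply Lemma 5 with

$$N=\lfloor n/d\rfloor,\qquad k=\lfloor\sqrt{N/3}\rfloor,\qquad \tau=\lfloor N/3\rfloor-k.$$

For large $N$ its hypothesis holds, $k\tau=(3^{-3/2}-o(1))N^{3/2}$, and $(k+2)\tau\le N^{3/2}$. The choice $d=1$ gives the bound on $F(n)$. The choice $d=\lceil n/m^{2/3}\rceil$ gives $d\ge n^{2\delta/3}$, $N^{3/2}\le m$ and $k\tau=\Omega(m)$. Hence $\log F(n,m)=\Omega(m\log n)$.

To bound $F(n)$ from above we count the multiplicity vectors of Lemma 4. Give a gap weight $\ell$ if it has $\ell$ interior sites. There are at most $n$ possible gaps of each weight $\ell\ge1$. The total weight, with multiplicities, is $\sum_q(n-q)=n(n+1)/2$. We can therefore use the standard estimate for partitions of an integer (cf. Apostol, 1976). For every $\theta>0$,

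$$F(n)\le e^{\theta n(n+1)/2}\prod_{\ell\ge1}(1-e^{-\theta\ell})^{-n},$$

and

$$-\sum_{\ell\ge1}\ln(1-e^{-\theta\ell})=\sum_{r\ge1}\frac1{r(e^{r\theta}-1)}\le\frac{\pi^2}{6\theta}.$$

Taking $\theta=\pi/\sqrt{3(n+1)}$ yields $\ln F(n)\le\pi n\sqrt{(n+1)/3}$, and $\pi/(\sqrt3\ln2)<2.62$.

To bound $F(n,m)$ we borrow the argument by which Chow (1961) identifies a threshold function. Fix the ranges, for which there are at most $(n^2+1)^m$ choices. Given a complete plan, record for every site how many members contain it, and for every range how many members miss it. For any setup costs and penalties, this record determines $\sum_qC(S_q)$. A realized plan is the only complete plan that minimizes this sum, so no other complete plan has the same record. Hence

$$F(n,m)\le(n^2+1)^m(n+2)^{n+m}.$$

This completes the proof. □

In the original model, with one client at every site, radii equal to 0 already realize all $n!$ nested plans. That model therefore has $2^{\Theta(n\log n)}$ complete plans.

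We now determine how many clients are needed to realize every plan. By Theorem 1 the number of different gaps is an upper bound. It is easy to bound this number by $O(n^{3/2})$, and admissibility gives the exact constant.

**Lemma 6** A complete admissible plan has at most $\frac{2\sqrt2}{3}n^{3/2}+O(n^{5/4})$ different gaps.

**Proof** Let $K=\lceil n^{1/4}\rceil$ and $D=2(n+1)/K$. Call a gap *large* if it has at least $K$ interior sites. At most $(n+1)K$ different gaps are not large. For a site $x$, let $z(x)$ be the number of members that have $x$ in the interior of a large gap. We claim that

$$|\{x\mid z(x)>q\}|\le n-q+D\qquad\text{for } q=0,\ldots,n.\tag{3}$$

If $z(x)>q$, then $x$ is interior to a large gap $(u,v)$ of some $S_r$ with $r\ge q$. There are $n-q$ sites outside $S_q=\{s_1<\ldots<s_q\}$. If instead $x=s_i$, then $r>q$, and admissibility gives $s_{i-1}<u$ and $v<s_{i+1}$. Thus $s_{i+1}-s_{i-1}>K$. These differences add up to at most $2(n+1)$, so this happens for at most $D$ indices $i$. This proves (3).

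Let $z_1\le\ldots\le z_n$ be the values $z(x)$ in sorted order. If $z_j\ge1$, then (3) with $q=z_j-1$ gives $n-j+1\le n-z_j+1+D$. Hence

$$z_j\le j+D\qquad\text{for all } j.\tag{4}$$

Now let each of the different large gaps distribute one unit equally over its interior sites. A site $x$ receives a share from at most $z(x)$ gaps, and at most $\ell$ of these have exactly $\ell$ interior sites. Suppose $z(x)>0$, and put $L=\sqrt{2z(x)}$. Since $1/\ell\le1/L+(1/\ell-1/L)^+$, the site receives at most

$$\frac{z(x)}L+\sum_{1\le\ell\le L}\ell\left(\frac1\ell-\frac1L\right)\le\frac{z(x)}L+\frac L2=\sqrt{2z(x)}.$$

By (4), the number of different large gaps is therefore at most

$$\sum_{j=1}^n\sqrt{2(j+D)}\le\frac{2\sqrt2}3(n+D+1)^{3/2}.$$

Since $D=O(n^{3/4})$, the statement follows. □

**Theorem 4** Let $M(n)$ be the least $m$ such that every complete admissible plan on $n$ sites can be realized with at most $m$ clients. Then

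$$M(n)=\frac{2\sqrt2}{3}\,n^{3/2}+O(n^{5/4}).$$

**Proof** The upper bound follows from Theorem 1 and Lemma 6.

For the lower bound, let $n$ be large and $k=\lceil\sqrt{2n}\rceil$. For $0\le t\le n-k$ and $0\le i\le k$ define

$$y_i(t)=\min\{t+i(i+1)/2,\ n-k+i\},\qquad V(t)=\{1,\ldots,t\}\cup\{y_1(t),\ldots,y_k(t)\}.$$

So facility $i$ moves one site per step until it comes to rest at $n-k+i$. The numbers $y_i(t)$ are strictly increasing in $i$ and non-decreasing in $t$. Moreover $y_0(t)=t$ and $y_k(t)=n$, and $|V(t)|=t+k$.

We first show that this plan is admissible. Suppose that $t<t'$ and that a gap $G'$ of $V(t')$ strictly contains a gap $G$ of $V(t)$. Then $G'$ has length greater than 1, so $G'=(y_{i-1}(t'),y_i(t'))$ for some $i\ge1$. Its length is at most $i$. The gap $G$ starts at or after $y_{i-1}(t)$ and ends at or before $n$. Hence $G=(y_{j-1}(t),y_j(t))$ with $j\ge i$. There are two cases.

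- If $y_j(t)=t+j(j+1)/2$, then $G$ has length at least $j\ge i$.
- If $y_j(t)=n-k+j$, then $y_j(t)\le y_i(t')\le n-k+i$ forces $j=i$ and equal right ends. The left ends are then equal too, because $y_{i-1}(t)\le y_{i-1}(t')$.

Both cases contradict strict containment.

By Theorem 1 the plan is contained in a complete admissible plan. Consider any instance that realizes the latter. Let $i\ge2$ and $t\ge0$ satisfy $t+1+i(i+1)/2\le n-k$, which implies $i<k$. Put $u=t+i(i-1)/2$. Then $(u,u+i)$ is a gap of $V(t)$, and $(u+1,u+i+1)$ is a gap of $V(t+1)$. These gaps cross, and the only possible range of a witness is $[u+1,u+i]$. By Lemma 2 this range occurs.

Different pairs $(i,t)$ give different ranges. The number of clients is therefore at least

$$\sum_{i\ge2}\bigl(n-k-i(i+1)/2\bigr)^+=\frac{2\sqrt2}3n^{3/2}-O(n).\qquad\square$$

## 4. Two special cases

So far we have been free to choose the clients. In this section their ranges are prescribed and only the costs may be chosen. We also return to the original form of the problem, in which setup costs are positive and $p$ is an upper bound. Call the clients *monotone* if they can be numbered so that both ends of their ranges are non-decreasing. This covers both special cases of Van Hoesel and Wagelmans.

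**Subcase I:** all radii are equal. Numbering the clients from left to right shows that they are monotone.

**Subcase II:** all penalties are infinite. We may then delete, one at a time, every client whose range contains the range of another client. The remaining clients are monotone, and the conditions below refer to them.

**Theorem 5** Let monotone clients and a plan be given. There exist positive setup costs and positive penalties for which every member $S_q$ is the unique optimal solution with at most $q$ facilities if and only if

(a) the plan is admissible,

(b) any two crossing gaps of its members have a witness, and

(c) for every member $S$ and every $s\in S$, some range meets $S$ in $s$ only.

If every member covers all clients, the same statement holds with all penalties fixed at infinity.

**Proof** Conditions (a) and (b) are necessary by Lemma 2, whose proof remains valid for infinite penalties when the members cover all clients. If (c) fails, closing $s$ lowers the cost.

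Now assume (a), (b) and (c). For a member $S_t$, let $O_t$ be the union of the members of size at most $t$. Let $\mathcal I_t$ be the set of ranges that contain at most one element of each of those members. Define

$$h_t(S)=|S\setminus O_t|+\sum_{I\in\mathcal I_t}(|I\cap S|-1)^+ .$$

Clearly $h_t(S_q)=0$ for $q\le t$. We will prove two properties:

(i) every site of $O_t$ lies in a range of $\mathcal I_t$;

(ii) $S_t$ is the only set $S$ of size $t$ with $h_t(S)=0$.

Let $S_t=\{s_1<\ldots<s_t\}$ and fix $i\in\{1,\ldots,t\}$. Consider the clients with $f>s_{i-1}$ and $l\ge s_i$. The client that (c) provides for $s_i$ is one of them. Let $R_i=[f_i,l_i]$ be the range of the first of them in the monotone numbering. It has both the smallest left end and the smallest right end among them. Hence

$$s_{i-1}<f_i\le s_i\le l_i<s_{i+1}.$$

Let $(u,v)$ be a gap of an earlier member with $s_{i-1}<u<s_i$. By (a) we have $v>s_i$, so this gap crosses $(s_{i-1},s_i)$. Their witness is among the clients just considered. Therefore

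$$f_i\le u\quad\text{and}\quad l_i<v.\tag{5}$$

It follows that $R_i$ contains all sites of $O_t$ in the $i$-th block of $S_t$.

Furthermore, $R_i\in\mathcal I_t$. Indeed, $R_i$ contains only one element of $S_t$. Suppose it contains both ends of a gap $(u,v)$ of an earlier member. If $u<s_i$, this contradicts (5). If $u\ge s_i$, then $(s_i,s_{i+1})$ strictly contains $(u,v)$, which contradicts (a).

As in Lemma 3, $O_t$ has no element to the right of $s_t$. This proves (i). It also shows that a set $S$ of size $t$ with $h_t(S)=0$ has exactly one element in every block of $S_t$. So the $i$-th element of $S$ is at most $s_i$. The hypotheses and the definition of $h_t$ are invariant under reversal of the line, so that element is also at least $s_i$. This proves (ii).

Let $H\ge2$ be an integer larger than all values of all functions $h_t$. Let $k$ be the largest size of a member, and put $\mu=H^k-1/2$. Consider

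$$\Phi(S)=\sum_tH^th_t(S)-\mu|S| ,$$

where $t$ runs over the sizes of the members. A member satisfies $\Phi(S_q)\le H^q-1-\mu q$. Any other set of size $q$ has value at least $H^q-\mu q$, by (ii). Any smaller set has value at least $\mu-\mu q$, and $\mu>H^q-1$. Hence $S_q$ is the unique minimizer of $\Phi$ among the sets of size at most $q$.

Finally, $(|I\cap S|-1)^+$ equals $|I\cap S|-1$, plus 1 if $S$ misses $I$. Up to a constant, $\Phi$ is therefore a coverage cost with

$$b_I=\sum_{t:\,I\in\mathcal I_t}H^t,\qquad c_j=\sum_{t:\,j\notin O_t}H^t+\sum_{I\ni j}b_I-\mu .$$

By (i) with $t=k$, we have $c_j\ge H^k-\mu>0$. Penalties equal to 0 can be raised slightly without affecting the strict inequalities above. If all members cover all clients, raising the penalties to infinity leaves their costs unchanged and lowers no other cost. This completes the proof. □

Monotonicity cannot be dropped from Theorem 5. Divide 18 sites into the parts $[1,6]$, $[7,9]$, $[10,12]$ and $[13,18]$. Take as ranges all intervals inside a part, together with $[a,a+1]$ and $[a-1,a+2]$ for $a=6,9,12$. The plan

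$$\{4,8,12,15\},\qquad\{2,5,7,10,14,17\},\qquad\{1,3,6,9,11,13,16,18\}$$

satisfies (a) and (c). It also satisfies (b). For crossing gaps $(u,v)$ and $(u',v')$, the interval $[u',v]$ is itself a witness if it lies inside a part. There are six other crossing pairs, and the six extra ranges are their witnesses. Now consider the sets

$$\{4,7,11,15\},\qquad\{2,5,9,12,14,17\},\qquad\{1,3,6,8,10,13,16,18\}.$$

On each part they have the same three traces as the plan, up to order. In both triples every range $[a,a+1]$ is missed exactly once and no range $[a-1,a+2]$ is missed. The two triples thus have the same total cost for all setup costs and penalties, so these clients cannot realize the plan.

## 5. Concluding remarks

We have shown that, with unique optima and an unrestricted choice of clients, the nesting of gaps is the only obstruction to a sequence of optimal solutions.

Theorem 1, the bounds on $F(n)$ and Lemma 6 carry over to paths with a given number of links in Monge graphs. Suppose that a set costs the sum of $w(u,v)$ over its gaps, where

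$$b_{[f,l]}:=w(f-1,l+1)+w(f,l)-w(f-1,l)-w(f,l+1)\ge0\qquad(1\le f<l\le n).$$

The function $w(u,v)-\sum_{u<f<l<v}b_{[f,l]}$ has vanishing mixed differences, so it has the form $\alpha(u)+\beta(v)$. Up to a constant, the cost is then a coverage cost with $c_j=\alpha(j)+\beta(j)$. Conversely, every coverage cost is such a sum over gaps. Hence, if the shortest source-to-sink path with each number of links is unique, all these paths together can be encoded in $O(n^{3/2})$ bits, and this order is best possible. For narrower Monge models, such as one-dimensional $k$-means, the necessary condition and the upper bounds remain valid, but we do not claim the converse.

Two questions are left open. The first is whether $n^{-3/2}\log F(n)$ converges, and to what limit. The second is what replaces conditions (a), (b) and (c) when the prescribed clients are not monotone.
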